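# Smoothing and Lower Complexity Bounds for Optimization with Arbitrary Linear Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing direct search brings both the smoothing parameter $\mu$ and the gradient of the smoothing function below $\epsilon$ in roughly $\epsilon^{-3}$ evaluations. Classical lower bounds do not tell whether this can be improved. They concern local oracles, whereas one exact value of a convolution smoothing depends on the objective over a large region.

We prove a lower bound for all randomized methods that adaptively take exact linear measurements of the objective. Suppose that the gradient is $L$-Lipschitz, the initial gap is at most $\Delta$, $N=L\Delta/\epsilon^2$ is large, and the dimension satisfies $n\ge C\log^2N$. Then finding a point with gradient norm at most $\epsilon$ takes $\Theta(nN)$ measurements, which is the cost of steepest descent with finite differences.

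Two consequences hold for 1-Lipschitz objectives with unit gap, small $\epsilon$, and $n\ge C\log^2(1/\epsilon)$. In the worst case over smoothing functions with $(1/\mu)$-Lipschitz gradient, the optimal cost is $\Theta(n\epsilon^{-3})$, and continuation in $\mu$ gains at most a constant factor. Moreover, for one fixed convolution kernel and any prescribed final $\mu\le\epsilon/\sqrt n$, the cost is $\Omega(n\epsilon^{-3}/\log^3(1/\epsilon))$.

**Keywords:** derivative-free optimization, smoothing function, continuation, lower complexity bound, linear information, non-convex

## 1 Introduction

We are concerned with the unconstrained minimization of a Lipschitz continuous, possibly non-convex function $f:\mathbb R^n\to\mathbb R$. A *smoothing function* of $f$ is a family $\tilde f(\cdot,\mu)$, $\mu>0$, of continuously differentiable functions such that $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$.

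Garmanjani and Vicente [8] apply direct search to $\tilde f(\cdot,\mu)$ for decreasing values of $\mu$. When $\nabla\tilde f(\cdot,\mu)$ has Lipschitz constant $\mathcal O(1/\mu)$, they reach $\|\nabla\tilde f(x,\mu)\|\le\epsilon$ with $\mu=\mathcal O(\epsilon/\sqrt n)$ in
$$\mathcal O\big(n^{5/2}\log(n/\epsilon)\,\epsilon^{-3}\big)\tag{1}$$
evaluations of $\tilde f$. They regard the extra power of $\epsilon$, relative to the smooth case, as the price of smoothing. They also suggest that reducing $\mu$ gradually may be better than fixing it.

Deciding either point requires a lower bound for a non-local oracle. A value $\tilde f(x,\mu)=\int f(x+\mu z)\varrho(z)\,dz$ sees parts of $f$ that the method has never visited, and this is the very motivation for continuation methods [10, 12]. What all convolution smoothings share is linearity in $f$, so we allow every measurement with that property. Let $\mathcal V$ be the vector space of $C^\infty$ functions on $\mathbb R^n$ whose derivatives of each positive order are bounded. All our hard instances belong to $\mathcal V$.

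**Definition 1.1** *A* measurement *is a linear map $\mathcal V\to\mathbb R$. A* method *works in rounds. In each round it chooses finitely many measurements, as a function of a random seed and of the earlier answers, and receives their exact values at $f$. It then outputs a point $\hat x$. It is a $(T,R)$-method if it never uses more than $T$ measurements or $R$ rounds.*

We assume that the output, and the value of each chosen measurement at any fixed function, are measurable in the seed and the earlier answers. Measurements include values of $f$, partial derivatives of any order, Fourier coefficients on boxes, and values and derivatives of Gaussian or Steklov smoothings at any scale.

Our main result (Theorem 6.2) says that, in the worst case, none of this improves on finite differences. For $L$-Lipschitz gradients, initial gap $\Delta$, large $N=L\Delta/\epsilon^2$, and $n\ge C\log^2N$, a method needs $\Omega(nN)$ measurements to reach $\|\nabla f(\hat x)\|\le\epsilon$. It also needs $\Omega(N)$ rounds, even when it may take $\exp(cn/\log N)$ measurements. In such dimensions it follows that the power of $\epsilon$ in (1) cannot be improved under the hypotheses of [8], and that the best possible order is attained with $\mu$ fixed.

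Section 2 recalls the matching upper bound and discusses earlier work. Section 3 explains why the usual lower bound arguments fail. The hard functions are built in Sections 4 and 5, and the lower bound is proved in Section 6. Section 7 applies it to smoothing methods, and Section 8 constructs a single kernel for which the power $\epsilon^{-3}$ is needed. Section 9 gives concluding remarks.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The constants in $\mathcal O$, $\Omega$, and $\Theta$ are absolute in our own results. The *gap* of $f$ is $f(0)-\inf f$, and $\partial_h$ denotes differentiation along $h$. Norms are Euclidean norms or the operator norms they induce.

## 2 Known complexity bounds

The following upper bound is standard. We include its proof to show the dependence on each parameter.

**Proposition 2.1** *Let $f$ have an $L$-Lipschitz gradient and gap at most $\Delta$. A point with $\|\nabla f(x)\|\le\epsilon$ can be found deterministically in at most $11L\Delta/\epsilon^2+1$ rounds of $n+1$ function values each.*

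**Proof.** Start at $0$. Forward differences with step $\epsilon/(2L\sqrt n)$ give a vector $g$ with $\|g-\nabla f(x)\|\le\epsilon/4$. Stop if $\|g\|\le3\epsilon/4$. Otherwise $\|\nabla f(x)\|\ge\epsilon/2$, and moving to $x-g/L$ decreases $f$ by at least
$$\frac{\|\nabla f(x)\|^2-\|g-\nabla f(x)\|^2}{2L}\ \ge\ \frac{3\epsilon^2}{32L}.\qquad ■$$

For fixed $L$ and $\Delta$, direct search takes $\mathcal O(n^2\epsilon^{-2})$ evaluations [19]. With random polling it takes $\mathcal O(n\epsilon^{-2})$, with high probability [9].

Most lower bounds follow the local oracle model of Nemirovski and Yudin [13]. Cartis, Gould, and Toint [6] showed that the order $\epsilon^{-2}$ is essentially sharp for steepest descent. Carmon, Duchi, Hinder, and Sidford [5] proved $\Omega(L\Delta/\epsilon^2)$ for randomized methods that receive all derivatives at each query point, in dimension polynomial in $1/\epsilon$. Vavasis [18] and Bubeck and Mikulincer [4] studied low dimensions, and Zhou, Han, Takeda, and Sugiyama [23] studied parallel queries. Bounds that are joint in $n$ and $\epsilon$, for oracles that evaluate at points, appear in [20, 21]. For the $(\delta,\epsilon)$-Goldstein stationarity of [22], Kornowski [11] proved $\Omega(\delta^{-1}\epsilon^{-3})$ for zero-respecting first order methods in high dimension.

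Arbitrary linear information is a classical model in information-based complexity [17]. For local optimization, the closest non-local result we know is the communication lower bound of Babichenko, Dobzinski, and Nisan [1] for discrete local search, which counts bits rather than exact real numbers. We know of no earlier lower bound of order $\epsilon^{-2}$ for finding stationary points from exact linear measurements.

## 3 Difficulties with a non-local oracle

The usual argument hides a long descending path that a local method must follow step by step. Linear measurements defeat this in two ways. First, hidden features can be located directly. If $f$ is a known function plus a translate of a known bump with nonzero integral, the $n$ first moments of the difference give the translation. Second, an exact real number carries unlimited information. One generic measurement distinguishes all members of any finite family.

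We address the first difficulty with decoys. The hard function is written as a short combination of functions from an exponentially large dictionary, and a tiny Gaussian multiple of *every* dictionary element is added to it. This preserves the location of the stationary points only if few elements overlap at each point. A binary recursion provides this property, and it also fits a path with $2^m$ stages into dimension $\mathcal O(m^2)$. For the second difficulty, we blur the vector that points from each stage to the next, so that reading it takes $\Omega(n)$ measurements for at least half of the stages.

Chains of hidden random directions and progress counters are standard tools [5, 13]. The use of Gaussian noise to limit the information in a real linear measurement comes from sparse recovery; see Price and Woodruff [14, 15].

## 4 A family of functions with hidden stationary points

Until Theorem 6.1, let $m\ge2$ and $n\ge C_*m^2$, where the large absolute constant $C_*$ is chosen last. Put $M=2^m-1$ and $\Lambda=m+\log n$. Since $\log n\le\sqrt n$,
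$$\Lambda\le\frac{2}{\sqrt{C_*}}\,\frac nm.\tag{2}$$
Write $x=(y_1,\dots,y_m)$ with $y_\ell\in\mathbb R^{n_\ell}$. Here $n_\ell=\lfloor n/(2m)\rfloor\ge n/(4m)$ for $\ell\ge2$, and $n_1\ge n/2$ is the remaining dimension.

**Keys.** For each $\ell$ fix a set $\mathcal K_\ell$ of $\lceil e^{n_\ell/8}\rceil$ unit vectors in $\mathbb R^{n_\ell}$ with pairwise inner products at most $1/2$. It can be chosen greedily, because a cap $\{v:\langle v,w\rangle>1/2\}$ has normalized measure at most $e^{-n_\ell/8}$ [2, Lemma 2.2]. For $y\in\mathbb R^{n_\ell}$ and $w\in\mathcal K_\ell$, let
$$b(y)=\sqrt{1+\|y\|^2},\qquad q(y)=\nabla b(y)=\frac y{b(y)},\qquad s_w(y)=16\langle w,y\rangle-14\,b(y).$$
Homogeneity of the norm of $(1,y)$ gives $\|\nabla^kb\|\le Cb^{1-k}$ for $1\le k\le4$. If $s_w(y)\ge0$, then $\langle w,y\rangle>\frac78\|y\|$, so $y$ makes an angle of less than $30^\circ$ with $w$. Hence
$$\text{for each }y,\text{ at most one }w\in\mathcal K_\ell\text{ has }s_w(y)\ge0.\tag{3}$$

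**Gates and ramps.** Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$K=128,\qquad W_\ell=2^{\ell+1}/\ell^2\ge1,\qquad H_0=0,\qquad H_\ell=2H_{\ell-1}+2K+3W_\ell .$$
Since $\sum_\ell2^{-\ell}W_\ell<\infty$, we have $H_\ell\le C2^\ell$. The *gate* and the *ramp* of $w\in\mathcal K_\ell$ are
$$\gamma_{\ell,w}(y)=\chi\Big(\frac{s_w(y)}{W_\ell}-1\Big),\qquad r_{\ell,w}(y)=\int_0^{s_w(y)}\chi(t)\,\chi(2W_\ell+1-t)\,dt .$$
Both are nondecreasing functions of $s_w$ and vanish when $s_w\le0$. The gate is $0$ for $s_w\le W_\ell$ and $1$ for $s_w\ge2W_\ell$. The ramp takes values in $[0,3W_\ell]$ and has slope $1$ in $s_w$ on $[1,2W_\ell]$.

**The tree.** Take a complete binary tree with $M$ nodes, numbered $1,\dots,M$ in the order left subtree, node, right subtree. Node $j$ has level $\ell(j)$, with the leaves at level $1$ and the root at level $m$. Thus $M$ is the rightmost leaf. Each node receives a *key* $w_j\in\mathcal K_{\ell(j)}$ and a *hint* $u_j\in\mathbb R^{n_{\ell(j)}}$. We write $\gamma_j$ and $r_j$ for the gate and the ramp of $w_j$, evaluated at $y_{\ell(j)}$.

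For a node $j$ of level $\ell$, with left and right children $j^-$ and $j^+$, define functions of $(y_1,\dots,y_\ell)$ by $\tau_j=\gamma_j\tau_{j^+}$ and
$$P_j=(1-\gamma_j)\Big[P_{j^-}+K\tau_{j^-}\big(1+\langle u_j,q(y_\ell)\rangle\big)\Big]+\gamma_j\Big[P_{j^+}+H_{\ell-1}+2K\Big]+r_j.\tag{4}$$
The missing children of a leaf have $P=0$ and $\tau=1$. Let $P$ be the function at the root, and let $F_0=\sum_\ell b(y_\ell)-P$ in the special case where $u_j=w_j$ for all $j$.

Informally, $\tau_j=1$ means that the subtree of $j$ has been traversed. Once the left subtree is traversed, the hint pulls $y_\ell$ onto the ramp. The ramp then opens the gate, which replaces the left subtree by the right one in the same variables.

**Lemma 4.1** *If $\|\nabla F_0(x)\|<1/50$, then $s_{w_M}(y_1)>0$.*

**Proof.** Take $u_j=w_j$ throughout. By induction $0\le P_j\le H_{\ell(j)}$, so the second bracket in (4) is at least as large as the first. For a node $j$ of level $\ell$, put $G_j=\sum_{i\le\ell}b(y_i)-P_j$. We prove the following claim by induction on $\ell$.

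*At any point where $\tau_j<1$, there is a unit vector $d$ with $\partial_dG_j\le-1/50$ and $\partial_d\tau_j\ge0$.*

The claim is vacuous for a missing child. Write $w=w_j$, evaluate $b$, $q$, and $s=s_w$ at $y_\ell$, and set $t=\langle w,q\rangle$. Note that
$$t^2\le\|q\|^2=1-b^{-2},\qquad\nabla s=16w-14q,\qquad\nabla t=(w-tq)/b.$$

*Case 1: $s\ge2W_\ell$.* Here $\gamma_j=1$. As functions of $(y_1,\dots,y_{\ell-1})$, we have $\tau_j=\tau_{j^+}$ and $G_j=G_{j^+}+\text{constant}$. The direction for $j^+$ works.

*Case 2: $1\le s<2W_\ell$.* Move $y_\ell$ along $w$. Then $\partial_wr_j=\partial_ws\ge2$, $\partial_w\gamma_j\ge0$, $\partial_wt=(1-t^2)/b\ge0$, and $\partial_wb\le1$. Hence $\partial_wG_j\le-1$ and $\partial_w\tau_j\ge0$.

*Case 3: $s<1$.* Now $\gamma_j$ and $\tau_j$ vanish near the point, and there
$$G_j=G_{j^-}+b-K\tau_{j^-}(1+t)-r_j .$$
If $\tau_{j^-}<1$, the direction for $j^-$ works, because $1+t\ge0$. If $\tau_{j^-}=1$, move $y_\ell$ along $v=w-q$. We have
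$$\partial_vs=16-30t+14\|q\|^2\ge2(1-t)(8-7t)\ge0,$$
$$\partial_vb=-(1-t)+b^{-2},\qquad\partial_vt=\frac{1-t^2-tb^{-2}}b\ge\frac{1-t}{b^3}.$$
From $s=b(16t-14)<1$ we get $1-t\ge1/16$. Therefore
$$\partial_vG_j\le-\tfrac1{16}+b^{-2}-8b^{-3}\le-\tfrac1{16}+\tfrac1{64}=-\tfrac3{64}.$$
Since $0<\|v\|\le2$, the direction $v/\|v\|$ works. This proves the claim.

At the root, the claim shows that $\|\nabla F_0(x)\|<1/50$ forces $\tau=1$. This $\tau$ is a product of gates that includes $\gamma_M$, so $\gamma_M=1$. ■

We will also need (4) in unrolled form. Let $\omega_j$ be the product, over the strict ancestors $i$ of $j$, of $\gamma_i$ if $i<j$ and of $1-\gamma_i$ if $i>j$. With $\pi_j=\omega_j(1-\gamma_j)\tau_{j^-}$,
$$P=\sum_{j=1}^M\omega_j\big(r_j+(H_{\ell(j)-1}+2K)\gamma_j\big)+K\sum_{j=1}^M\pi_j\big(1+\langle u_j,q(y_{\ell(j)})\rangle\big).\tag{5}$$
For a point $x$ and a unit vector $h=(h_1,\dots,h_m)$, write $|G|_*=\sum_{k=0}^3|\partial_h^kG(x)|/k!$. This quantity is subadditive and, by the Leibniz rule, submultiplicative.

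**Lemma 4.2** *For all $x$ and $h$ one has $\sum_j|\pi_j|_*\le C$. Moreover, $F=F_0$ satisfies*
$$F(0)-\inf F\le C2^m,\qquad\|\nabla F\|\le Cm^3,\qquad\|\nabla^2F\|\le C,\qquad\|\nabla^3F\|\le C.\tag{6}$$

**Proof.** Wherever a gate of level $\ell$ is not locally constant, $b\ge s_w/2\ge W_\ell/2$. So for a node of level $\ell$ and $k=1,2,3$, the chain rule gives
$$|\partial_h^k\gamma_j|\le CW_\ell^{-k},\qquad|\partial_h^kr_j|\le C\|h_\ell\|^k.$$
In particular, $|\gamma_j|_*+|1-\gamma_j|_*\le1+C/W_\ell$.

Walk down from the root, picking the factor $1-\gamma_i$ at each left turn and $\gamma_i$ at each right turn, with a final turn at the leaf. The $\pi_j$ are the products along distinct such walks: go to $j$, turn left, and then keep right. Thus $\sum_j|\pi_j|_*\le\prod_\ell(1+C/W_\ell)\le C$. It follows that the second sum in (5) has $|\cdot|_*\le C$ when $u_j=w_j$.

The first sum in (5) is the root function of the recursion
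$$\bar P_j=(1-\gamma_j)\bar P_{j^-}+\gamma_j(\bar P_{j^+}+H_{\ell-1}+2K)+r_j,\qquad0\le\bar P_j\le H_\ell .$$
Let $p_\ell$ and $e_\ell$ be the maxima of $|\partial_h\bar P_j|$ and of $|\partial_h^2\bar P_j|+|\partial_h^3\bar P_j|$ at $x$, over the nodes of level $\ell$. The Leibniz rule gives $p_\ell\le p_{\ell-1}+CH_\ell/W_\ell+C$, so $p_\ell\le C\ell^3$. It also gives
$$e_\ell\le\Big(1+\frac C{W_\ell}\Big)e_{\ell-1}+C\Big(\frac{p_{\ell-1}}{W_\ell}+\frac{H_\ell}{W_\ell^2}+\|h_\ell\|^2\Big).$$
The sums over $\ell$ of $1/W_\ell$ and of the last parenthesis are bounded by absolute constants. Hence $e_m\le C$.

Along $h$, the function $\sum_\ell b(y_\ell)$ has first derivative at most $\sqrt m$ in absolute value. Its second and third derivatives are at most $C\sum_\ell\|h_\ell\|^2=C$. Polarization turns these directional bounds into bounds on operator norms. Finally, the gap is at most $H_m$, because $0\le P\le H_m$. ■

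## 5 Masking by decoys

A *monomial* is a formal product $\phi_0(x)\prod_{\ell=1}^m\phi_\ell(y_\ell)$ of the following kind. The factor $\phi_0$ is either $1$ or one of the $n$ coordinates of $(q(y_1),\dots,q(y_m))$. Each other factor $\phi_\ell$ is $1$, $\gamma_{\ell,w}$, or $r_{\ell,w}/W_\ell$, with $w\in\mathcal K_\ell$.

Let $I_0$ be the set of monomials with no gate and no ramp. For a node $j$ and $w\in\mathcal K_{\ell(j)}$, let $I_{j,w}$ be a separate copy of the set of monomials whose factor of level $\ell(j)$ has key $w$. The *dictionary* $I$ is the disjoint union of all these sets, and $\phi_\alpha$ is the function indexed by $\alpha\in I$. The dictionary does not depend on the keys or hints assigned to the nodes, and $|I|\le e^{Cn}$.

**Lemma 5.1** *One can write $P=\sum_{\alpha\in I}a(\alpha)\phi_\alpha$ with $a=a_0+\dots+a_M\in\mathbb R^I$, where:*

*(i) for $j\ge1$, the vector $a_j$ is supported in $I_{j,w_j}$;*

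*(ii) $a_j$ depends only on the keys $w_i$ with $i\le j$ and the hints $u_i$ with $i\le j+1$, and it is affine in the hints;*

*(iii) if all $\|u_i\|\le2$, then $\sum_j\|a_j\|\le A$, where $A=e^{C\Lambda}$.*

**Proof.** Expand all the factors $1-\gamma_i$ in (5). Each resulting term has at most one gate or ramp per level, so it is a combination of monomials. Assign the term to $a_j$, where $j$ is the largest node whose gate or ramp occurs in it, and record it in $I_{j,w_j}$. If there is no such node, assign it to $a_0$ and record it in $I_0$. This gives (i).

For $i\ge2$, the product $\pi_i$ contains the factor $\gamma_{i-1}$. Indeed, if $i$ is a leaf, then $i-1$ is an ancestor of $i$, so $\gamma_{i-1}$ occurs in $\omega_i$. Otherwise $i-1$ is the rightmost leaf in the subtree of $i^-$, so $\gamma_{i-1}$ occurs in $\tau_{i^-}$. Thus $u_i$ appears only in vectors $a_j$ with $j\ge i-1$, which gives (ii).

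Finally, there are at most $C4^m$ terms, and the coefficients of each have absolute sum at most $C(2^m+\sqrt n)$. This gives (iii). ■

We can now define the random hard function. Choose each $w_j$ uniformly in $\mathcal K_{\ell(j)}$, and set
$$u_j=w_j+\frac{\kappa\,z_j}{\sqrt{n_{\ell(j)}}},\qquad F=\sum_\ell b(y_\ell)-\sum_{\alpha\in I}\big(a(\alpha)+\sigma\zeta(\alpha)\big)\phi_\alpha.\tag{7}$$
Here $z_j\in\mathbb R^{n_{\ell(j)}}$ and $\zeta\in\mathbb R^I$ are standard Gaussian vectors, and the $w_j$, the $z_j$, and $\zeta$ are independent. Every realization of $F$ belongs to $\mathcal V$.

**Lemma 5.2** *One can choose an absolute constant $\kappa\in(0,1/2]$ and $\sigma=e^{-C\Lambda}$ so that the following holds on an event $\mathcal E$ of probability at least $0.99$. All hints satisfy $\|u_j\|\le2$, the function $F$ satisfies (6), and $\|\nabla F(x)\|\le1/100$ implies $s_{w_M}(y_1)>0$.*

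**Proof.** Let $\mathcal E$ be the event that $\|u_j-w_j\|\le2\kappa$ for all $j$ and $|\zeta(\alpha)|\le n$ for all $\alpha$. By Gaussian tail bounds, its complement has probability at most $Me^{-n/(8m)}+2|I|e^{-n^2/2}$. This is at most $0.01$ when $C_*$ is large. By (5),
$$F_0-F=K\sum_j\pi_j\langle u_j-w_j,q(y_{\ell(j)})\rangle+\sigma\sum_\alpha\zeta(\alpha)\phi_\alpha .$$
On $\mathcal E$, the first term has $|\cdot|_*\le C\kappa$ by Lemma 4.2.

For the second term, (3) shows that all but at most $(n+1)3^m$ monomials vanish near any given $x$. Each monomial occurs at most $2^m$ times in $I$ and has $|\cdot|_*\le C^{m+1}$. So the second term has $|\cdot|_*\le\sigma e^{C\Lambda}$ on $\mathcal E$.

Choose $\kappa$ and $\sigma$ so that $|F_0-F|_*\le1/200$ for all $x$ and $h$. The conclusions then follow from Lemmas 4.1 and 4.2. ■

## 6 Worst case complexity with linear information

We use the following standard property of a standard Gaussian vector $z$.

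**(G)** If $v_1,v_2,\dots$ are orthonormal and each $v_t$ is a function of the earlier products $\langle v_i,z\rangle$, then these products are independent $N(0,1)$ variables.

This follows by induction: given the earlier products, the component of $z$ orthogonal to the earlier $v_i$ is still standard Gaussian on that subspace.

The first lemma says that a hint must be measured $\Omega(n)$ times before it suggests a short list containing its key.

**Lemma 6.1** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $w$ be uniform in $\mathcal K_1$, and let $u=w+\kappa z/\sqrt{n_1}$, with $z$ an independent standard Gaussian vector. Suppose that a deterministic procedure takes $k\le c_1n_1$ adaptive exact linear measurements of $u$ and lists at most $Q$ keys. Then $w$ is listed with probability at most $Qe^{-n_1/16}$.*

**Proof.** By Gram–Schmidt and padding, we may assume that there are exactly $k$ measurement vectors and that they are orthonormal. Put $\varsigma^2=\kappa^2/n_1$. By (G), the answer vector $Y\in\mathbb R^k$ has, given $w$, the density
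$$(2\pi\varsigma^2)^{-k/2}\exp\big(-\|Y-p\|^2/(2\varsigma^2)\big).$$
Here $p=p(Y,w)$ consists of the products of $w$ with the measurement vectors, so $\|p\|\le1$.

For $0<\beta\le1/2$ we have $\|Y-p\|^2\ge\beta\|Y\|^2-\frac\beta{1-\beta}\|p\|^2\ge\beta\|Y\|^2-2\beta$. The density is therefore bounded by a function that does not depend on $w$ and has integral $\beta^{-k/2}e^{\beta/\varsigma^2}$. Each $Y$ lists at most $Q$ keys, so the probability in question is at most
$$Qe^{-n_1/8}\beta^{-k/2}e^{\beta n_1/\kappa^2}.$$
Take $\beta=\kappa^2/32$ and $c_1=1/(16\log(1/\beta))$. ■

The next lemma shows that the decoys force a method to find the keys one at a time.

**Lemma 6.2** *Apply a deterministic $(T,R)$-method to the function (7), and let $\hat y_1$ be the first block of its output. Suppose that either*

*(a) $T\le c_1n2^m/16$, or*

*(b) $R\le2^m-3$ and $T\le e^{n/(200m)}$.*

*Then $s_{w_M}(\hat y_1)>0$ with probability at most $1/20$.*

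**Proof.** We may assume $T\ge1$. By (2), $T\le e^{n/(200m)}$ in case (a) as well.

*Step 1: exact measurements are noisy measurements of $a$.* After subtracting its known value on $\sum_\ell b(y_\ell)$, each measurement takes the form $\langle v,a+\sigma\zeta\rangle$ for a known $v\in\mathbb R^I$. Apply Gram–Schmidt in the order of the measurements, and discard those in the span of earlier ones. This preserves the information and does not add rounds. We may thus assume that the vectors $v_t$ are orthonormal.

By (G), the joint law of keys, hints, and answers is the same as if the answers were
$$\langle v_t,a\rangle+\sigma\nu_t,\tag{8}$$
with independent $N(0,1)$ variables $\nu_t$. In case (a), we also split the rounds so that each has one measurement.

*Step 2: a modified experiment.* Put $\eta=\sigma/(100AT)$. Say that a round *lists* the pair $(j,w)$ if one of its vectors $v_t$ has norm greater than $\eta$ on the coordinates $I_{j,w}$. Add a last round, without measurements, that lists $(M,w)$ if $s_w(\hat y_1)>0$. By (3), this last round lists at most one pair. The lists of any run therefore have total size at most $Q=T\eta^{-2}+1\le T^3e^{C\Lambda}$. For large $C_*$, (2) gives
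$$MQ\le e^{n/(50m)}.\tag{9}$$

The modified experiment keeps a counter $J$, initially $0$. In each round, $J$ first increases by one if the round lists $(J+1,w_{J+1})$. The measurements of the round are then answered by
$$\langle v_t,a_0+\dots+a_J\rangle+\sigma\nu_t.\tag{10}$$
A *skip* occurs if a round that begins with $J=i$ lists $(j,w_j)$ for some $j\ge i+2$.

In a round without a skip, no pair $(j,w_j)$ with $j$ above the updated counter is listed. If all $\|u_j\|\le2$, Lemma 5.1(i) and (iii) then show that the means of (8) and (10) differ by at most $\eta A$. The two Gaussian laws are within total variation distance $\eta A/\sigma=1/(100T)$.

Given the keys and hints, couple the two experiments answer by answer. If they agree, no skip occurs, and $s_{w_M}(\hat y_1)>0$, then the counter ends at $M$. Allowing $0.01$ for a hint of norm above $2$ and $0.01$ for a failure of the coupling, we obtain
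$$\Pr[s_{w_M}(\hat y_1)>0]\le0.02+\Pr[\text{skip}]+\Pr[J\text{ reaches }M].\tag{11}$$
The probabilities on the right refer to the modified experiment, in which we work from now on.

*Step 3: skips are unlikely.* Let $\mathcal F_i$ be the $\sigma$-algebra generated by all the $\nu_t$ and by the keys and hints of nodes $1,\dots,i$. By Lemma 5.1(ii), the event that a given round begins with $J=i$ is determined by $\mathcal F_{i+1}$. So is the list of that round, on this event.

For $j\ge i+2$, the key $w_j$ is independent of $\mathcal F_{i+1}$ and uniform on at least $e^{n/(32m)}$ values. Summing over all listed pairs and using (9),
$$\Pr[\text{skip}]\le Qe^{-n/(32m)}\le0.01 .$$

*Step 4: the counter is slow.* In case (b), the counter never exceeds $R+1<M$, and (11) completes the proof.

In case (a), put $k=\lfloor c_1n_1\rfloor$ and fix a leaf $j$. Condition on $\mathcal F_{j-1}$, and run the experiment with the counter capped at $j-1$. This run agrees with the uncapped one until the latter would raise the counter to $j$.

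Everything before the counter reaches $j-1$ is fixed by the conditioning. Each answer from then on is a known affine function of $u_j$. The lists of the first $k$ rounds that begin with $J=j-1$ depend on at most $k$ such answers. By Lemma 6.1, they contain $(j,w_j)$ with probability at most $Qe^{-n_1/16}$.

By (9), the sum of these probabilities over all leaves is at most $MQe^{-n/32}\le0.01$. Outside the corresponding event, passing each of the $2^{m-1}$ leaves takes at least $k+1$ rounds. Reaching $M$ then takes at least $c_1n2^m/4>T+1$ rounds, which is impossible. The conclusion again follows from (11). ■

We first state the lower bound in normalized form.

**Theorem 6.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge2$ and $n\ge C_0m^2$. Consider a $(T,R)$-method with either $T\le c_0n2^m$, or $R\le c_02^m$ and $T\le e^{c_0n/m}$. Then there is $F\in\mathcal V$, satisfying (6) with $C=C_0$, for which $\Pr[\|\nabla F(\hat x)\|\le1]\le1/10$.*

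**Proof.** Run the method on $100F$, with $F$ given by (7). For each value of the seed, Lemmas 5.2 and 6.2 bound by $1/20$ the probability that $\mathcal E$ holds and the method succeeds. Since $\Pr[\mathcal E]\ge0.99$, Fubini's theorem gives a realization in $\mathcal E$ on which the success probability is at most $1/10$. ■

Rescaling gives our main result.

**Theorem 6.2** *Let $L,\Delta,\epsilon>0$ and $N=L\Delta/\epsilon^2$. Assume that $N\ge C$ and $n\ge C\log^2N$. Suppose that a $(T,R)$-method attains $\|\nabla f(\hat x)\|\le\epsilon$ with probability greater than $1/10$ for every $f\in\mathcal V$ with $L$-Lipschitz gradient and gap at most $\Delta$. Then*
$$T\ \ge\ c\,n\,\frac{L\Delta}{\epsilon^2}.$$
*If $T\le\exp(cn/\log N)$, then also $R\ge cL\Delta/\epsilon^2$. Both conclusions remain true when the method is only required to succeed on those $f$ that also satisfy $\|\nabla f\|\le C\epsilon\log^3N$ everywhere.*

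**Proof.** Put $\theta=C_0\epsilon/L$, $m=\lfloor\log_2(N/C_0^2)\rfloor$, and $f(x)=\epsilon\theta F(x/\theta)$. Measurements of $f$ are measurements of $F$, and $\|\nabla f(x)\|\le\epsilon$ if and only if $\|\nabla F(x/\theta)\|\le1$. By (6), $\|\nabla^2f\|\le L$ and $\|\nabla f\|\le C_0\epsilon m^3$, and the gap is at most $C_0^2\epsilon^22^m/L\le\Delta$. Since $2^m\ge cN$ and $m\le C\log N$, Theorem 6.1 applies. ■

Proposition 2.1 attains both bounds at once, up to constants. Thus, in this range of dimensions, the order $n\epsilon^{-2}$ of direct search with random polling [9] is optimal among all methods of Definition 1.1. The same holds for the order $\epsilon^{-2}$ of steepest descent, since a gradient consists of $n$ measurements.

## 7 Worst case complexity of smoothing methods

Given $\xi,\epsilon>0$, consider the following normalized version of the setting of [8, Section 6].

| | |
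|---|---|
| **Model** | $f$ is 1-Lipschitz and $\tilde f$ is a smoothing function of $f$; $\nabla\tilde f(\cdot,\mu)$ is $(1/\mu)$-Lipschitz for all $\mu>0$; $f$ and $\tilde f(\cdot,\xi)$ have gap at most $1$ |
| **Oracle** | Exact values of $f(x)$ and $\tilde f(x,\mu)$, for any $x$ and any $\mu>0$ |
| **Solution** | A pair $(x,\mu)$ with $0<\mu\le\xi$ and $\Vert\nabla\tilde f(x,\mu)\Vert\le\epsilon$ |

**Theorem 7.1** *Let $N=1/(\xi\epsilon^2)$. Assume that $N\ge C$, $n\ge C\log^2N$, and $C\epsilon\log^3N\le1$. The optimal worst case number of oracle calls for the class above, with success probability at least $1/2$, is $\Theta(n\xi^{-1}\epsilon^{-2})$. It is attained by a deterministic method that only uses $\mu=\xi$.*

**Proof.** The upper bound is Proposition 2.1 applied to $\tilde f(\cdot,\xi)$.

For the lower bound, let $f\in\mathcal V$ be 1-Lipschitz, with gap at most $1$ and gradient Lipschitz constant $L=1/(2\xi)$. With $Z$ a standard Gaussian vector, define
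$$\tilde f(x,\mu)=\mathbb E f(x+\vartheta(\mu)Z),\qquad\vartheta(\mu)=\min\{\mu,\ 2\max(\mu-\xi,0)\}.$$
For $\mu\le2\xi$, the gradient of $\tilde f(\cdot,\mu)$ is Lipschitz with constant $L\le1/\mu$. For $\mu\ge2\xi$ we have $\vartheta(\mu)=\mu$, and the constant $1/\mu$ follows from the identity
$$\partial_h^2\,\mathbb Ef(x+\mu Z)=\mu^{-1}\,\mathbb E\big[\partial_hf(x+\mu Z)\langle Z,h\rangle\big].\tag{12}$$
Moreover, $\tilde f(\cdot,\mu)=f$ for $\mu\le\xi$. So the pair $(f,\tilde f)$ belongs to the model, and every solution has $\|\nabla f(x)\|\le\epsilon$. Each oracle call is a measurement of $f$, and Theorem 6.2 applies. ■

For $\xi=\epsilon$ the optimal order is $n\epsilon^{-3}$. For $\xi=\epsilon/\sqrt n$ it is $n^{3/2}\epsilon^{-3}$, to be compared with (1). In either case, continuation improves the worst case cost by at most a constant factor. The less favorable estimate for fixed $\mu$ in [8] comes from a bound that is quadratic in the Lipschitz constant of the gradient.

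The smoothing function in this proof depends on $\xi$. The next bound is weaker, but it holds for every kernel with a finite first moment. The reduction is the usual one from Goldstein to ordinary stationarity [7, 22].

**Corollary 7.1** *Let $N=1/(\delta\epsilon)$. Assume that $N\ge C$, $n\ge C\log^2N$, and $C\epsilon\log^3N\le1$. Call $x$ acceptable if $\|\mathbb E\nabla f(x+X)\|\le\epsilon$ for some random vector $X$ with $\mathbb E\|X\|\le\delta$. A method that finds an acceptable point with probability greater than $1/10$, for every 1-Lipschitz $f\in\mathcal V$ with gap at most $1$, uses at least $cn/(\delta\epsilon)$ measurements.*

**Proof.** If $\nabla f$ is $(\epsilon/\delta)$-Lipschitz, an acceptable point has $\|\nabla f(x)\|\le2\epsilon$. Apply Theorem 6.2 with tolerance $2\epsilon$. ■

The corollary covers $(\delta,\epsilon)$-Goldstein stationary points. With $\delta=\epsilon$, it gives the bound $\Omega(n\epsilon^{-2})$ for the Gaussian and Steklov smoothings with $\mu\le\epsilon/\sqrt n$.

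## 8 A fixed kernel that requires the extra power

The exponent $3$ cannot be expected for every kernel. A Gaussian smoothing has Lipschitz derivatives of every order $p$, so the methods of [3] bring the exponent down to $2+1/p$, at a cost polynomial in $n$. We therefore look for a kernel that gains barely more than one derivative. We use the resolvent of a subordinated Brownian motion, a classical object [16] with an explicit inverse.

Put $\lambda_k=2^k(k+1)^2$ for $k\ge0$, and let $U$ be an exponential variable with mean $1$. Given $U$, let $\Pi_k$ be independent Poisson variables with means $\lambda_kU$. With $Z$ an independent standard Gaussian vector, define
$$S=\sum_{k\ge0}4^{-k}\Pi_k,\qquad\tilde f(x,\mu)=\mathbb Ef(x+\mu\sqrt S\,Z).\tag{13}$$
This is Gaussian smoothing with a random variance. The law of $S$ does not depend on $f$, $n$, $\mu$, or $\epsilon$. Conditioning on $U$ gives $\mathbb ES=12$ and, for $t\ge0$,
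$$\mathbb Ee^{-tS}=\frac1{1+\Phi(t)},\qquad\Phi(t)=\sum_k\lambda_k\big(1-e^{-t4^{-k}}\big).\tag{14}$$

**Proposition 8.1** *For every 1-Lipschitz $f$, formula (13) defines a smoothing function with the following properties:*

*(i) $|\tilde f(x,\mu)-f(x)|\le\mu\sqrt{12n}$;*

*(ii) $\nabla\tilde f(\cdot,\mu)$ is $(5/\mu)$-Lipschitz;*

*(iii) every limit of $\nabla\tilde f(z,\mu)$ as $z\to x$ and $\mu\downarrow0$ belongs to the Clarke subdifferential $\partial f(x)$.*

**Proof.** Part (i) follows from $\mathbb ES=12$. For $4^k\le t\le4^{k+1}$ we have $\Phi(t)\ge\lambda_k/2$. Hence
$$\mathbb ES^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty\frac{dt}{\sqrt t\,(1+\Phi(t))}\le\frac1{\sqrt\pi}\Big(2+\sum_k\frac4{(k+1)^2}\Big)\le5.$$
In particular $S>0$ almost surely, and (ii) follows by applying (12) conditionally on $S$.

Finally, $\nabla\tilde f(z,\mu)=\mathbb E\nabla f(z+\mu\sqrt SZ)$ is an average of bounded gradients under a law that concentrates at $x$. Since $\partial f$ is upper semicontinuous with compact convex values, (iii) follows. ■

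Thus (13) has the properties asked of a smoothing function in [8]. It can also be inverted.

**Lemma 8.1** *Fix $\mu>0$. For $g\in\mathcal V$, let $g_k(x)=\mathbb Eg(x+\mu2^{-k}Z)$ and*
$$f=g+\sum_{k\ge0}\lambda_k(g-g_k).\tag{15}$$
*Then $g\mapsto f$ is a linear map of $\mathcal V$ into itself, and $\tilde f(\cdot,\mu)=g$.*

**Proof.** By Taylor's formula and $\mathbb EZ=0$, the function $g-g_k$ and each of its derivatives are bounded by $4^{-k}$ times a constant independent of $k$. Since $\sum_k\lambda_k4^{-k}<\infty$, the series converges uniformly with all its derivatives.

Fix $x$ and put $\varphi(s)=\mathbb Eg(x+\mu\sqrt sZ)$. The same Taylor estimate shows that $\varphi$ is Lipschitz on $[0,\infty)$. We must prove that
$$\mathbb E\Big[\varphi(S)+\sum_k\lambda_k\big(\varphi(S)-\varphi(S+4^{-k})\big)\Big]=\varphi(0).\tag{16}$$
First restrict all sums, including the one defining $S$, to $k\le k_0$. The corresponding version of (14) gives (16) for the functions $s\mapsto e^{-ts}$. By uniqueness of Laplace transforms, it is then an identity between finite signed measures with finite first moments, so it holds for $\varphi$.

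Now let $k_0\to\infty$. The truncated variables converge to $S$ in mean, and the $k$-th summand is bounded by $\lambda_k4^{-k}$ times the Lipschitz constant of $\varphi$. Dominated convergence gives (16). ■

**Theorem 8.1** *Let $0<\epsilon\le c$ and $n\ge C\log^2(1/\epsilon)$, and prescribe $\mu\in(0,\epsilon/\sqrt n\,]$. Let $\tilde f$ be given by (13). Suppose that a method attains $\|\nabla\tilde f(\hat x,\mu)\|\le\epsilon$ with probability greater than $1/10$ for every 1-Lipschitz $f\in\mathcal V$ with gap at most $1$. Then it uses at least*
$$\frac{c\,n}{\epsilon^3\log^3(1/\epsilon)}$$
*measurements. These may include exact values of $\tilde f$ at any smoothing parameters.*

**Proof.** Put $\Gamma=\log(1/\epsilon)$ and $\theta=C_1\epsilon^2\Gamma^3$, with $C_1\ge1$ chosen below. Let $m=\lfloor\log_2(1/(2C_0\epsilon\theta))\rfloor$. For small $\epsilon$ we have $2\le m\le5\Gamma$.

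Let $F\in\mathcal V$ satisfy (6) with $C=C_0$. Put $g(x)=\epsilon\theta F(x/\theta)$, which has gap at most $1/2$, and define $f$ by (15). With $t_k=\epsilon2^{-k}$, we have $\mathbb E\|\mu2^{-k}Z\|^2\le t_k^2$. First and second order Taylor estimates therefore give
$$|g-g_k|\le C_0\epsilon m^3\,t_k\min\{1,t_k/\theta\},\qquad\|\nabla g-\nabla g_k\|\le\frac{C_0\epsilon}\theta\,t_k\min\{1,t_k/\theta\}.$$
Since $\theta\ge\epsilon^2$,
$$\sum_k\lambda_kt_k\min\{1,t_k/\theta\}\le\epsilon\sum_k(k+1)^2\min\{1,2^{-k}/\epsilon\}\le C\epsilon\Gamma^3,$$
with $C$ independent of $C_1$. Consequently
$$|f-g|\le C\epsilon^2\Gamma^6,\qquad\|\nabla f\|\le C\epsilon\Gamma^3+C/C_1.$$
Choosing $C_1$ large and then $\epsilon$ small makes $f$ 1-Lipschitz with gap at most $1$.

By Lemma 8.1, measurements of $f$ are measurements of $F$, and $\nabla\tilde f(\hat x,\mu)=\epsilon\nabla F(\hat x/\theta)$. Theorem 6.1 now gives $T>c_0n2^m\ge cn\epsilon^{-3}\Gamma^{-3}$. ■

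For $\mu=\epsilon/\sqrt n$, Propositions 2.1 and 8.1 give the upper bound $\mathcal O(n^{3/2}\epsilon^{-3})$. The two bounds differ by a factor of order $\sqrt n\log^3(1/\epsilon)$.

## 9 Conclusions

Once the dimension is at least of order $\log^2(L\Delta/\epsilon^2)$, arbitrary exact linear information has the same worst case value as function values for finding stationary points of smooth functions. Under the hypotheses used to analyze smoothing direct search, and in the parameter range of Theorem 7.1, the extra power of $\epsilon$ is therefore unavoidable. It persists, up to logarithms, for a fixed convolution kernel when the final smoothing parameter is prescribed.

Several questions remain open. Our bounds say nothing in smaller dimensions. Theorem 8.1 does not let the method choose its final $\mu$. For the Gaussian and Steklov kernels we have only proved the bound $\Omega(n\epsilon^{-2})$. Finally, we give no lower bound for a specified nonlinear smoothing, such as the Moreau envelope or the smoothing of $\ell_1$ composite functions in [8, Section 8].

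## References

[1] Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. In *Proc. STOC*, 2019.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 163:359–368, 2017.

[4] S. Bubeck and D. Mikulincer. How to trap a gradient flow. In *Proc. COLT*, 2020.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization. *SIAM J. Optim.*, 20:2833–2852, 2010.

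[7] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *Proc. ICML*, 2023.

[8] R. Garmanjani and L. N. Vicente. Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization. *IMA J. Numer. Anal.*, 33:1008–1028, 2013.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[10] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In *Proc. ICML*, 2016.

[11] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[12] J. J. Moré and Z. Wu. Global continuation for distance geometry problems. *SIAM J. Optim.*, 7:814–836, 1997.

[13] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

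[14] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *Proc. FOCS*, 2011.

[15] E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. In *Proc. SODA*, 2013.

[16] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[17] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[18] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3:60–80, 1993.

[19] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.

[20] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[21] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

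[22] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonsmooth nonconvex functions. In *Proc. ICML*, 2020.

[23] H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.
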